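# A Polynomial-time Algorithm with Error Bounds Free of Variable Costs for Two-stage Stochastic Unit Commitment of Time-invariant Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unit commitment over $T$ periods with $S$ equally likely demands per period, where commitment is decided before demand is observed. The generators have time-invariant capacities and convex variable costs, set-up costs of at most $c$ per period and start-up costs of at most $s$. There are no ramping limits, minimum outputs or minimum up and down times. For quadratic or piecewise linear variable costs, we give a deterministic polynomial-time algorithm whose solution exceeds the Lagrangian dual bound by $\mathcal O(cT\log^3(2TS)+s\log^2(2TS))$. The bound does not depend on the number of generators, their capacities or their variable costs. The Shapley–Folkman bound for this problem is $(TS+1)(cT+s)$. When $T=1$ or $c=0$, our bound improves to $\mathcal O((c+s)\log(2TS))$, which is the exact order of the worst-case duality gap. When $S=1$ and $s\ge cT$, the gap can be $\Omega(cT\log^2T+s\log T)$, so the general bound is then tight up to one logarithmic factor.

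**Keywords:** unit commitment problem, Lagrangian dual, duality gap, stochastic programming, iterated rounding

## 1 Introduction

In a unit commitment (UC) problem, a system operator decides which generators run in each period and how the demand is shared among them. Fixed costs make the problem nonconvex. Its duality gap limits the quality that Lagrangian relaxation can certify. In a market, the gap is also the least total side payment that compensates generators for following a schedule at uniform prices [11].

We consider $n$ generators and $T$ periods. The demand of each period takes one of $S$ equally likely values. A pair $p$ consisting of a period $t(p)$ and one of its $S$ outcomes is called a *load point*, and its demand is $d_p\in[0,\sum_iu_i]$. The problem is

$$\begin{aligned}\min\quad&\sum_{i=1}^nF_i(y_i)+\frac1S\sum_p\sum_{i=1}^nq_i(x_{ip})\\ \text{s.t.}\quad&\sum_{i=1}^nx_{ip}=d_p\quad\text{for all }p,\\&0\le x_{ip}\le u_iy_{i,t(p)},\quad y_{it}\in\{0,1\}\quad\text{for all }i,p,t,\end{aligned}\tag{1.1}$$

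where

$$F_i(y_i)=\sum_{t=1}^T\big(c_iy_{it}+s_i(y_{it}-y_{i,t-1})^+\big).$$

Here $u_i>0$ is the capacity of generator $i$, $c_i\in[0,c]$ is its set-up cost, $s_i\in[0,s]$ is its start-up cost, and $y_{i0}\in\{0,1\}$ is given. The variable cost $q_i$ is continuous and convex on $[0,u_i]$, with $q_i(0)=0$. If $S=1$, then (1.1) is a deterministic multi-period UC problem. If $T=1$, it is a single-period UC problem with random demand. If $c=0$ and all $y_{i0}=0$, it is a capacity expansion problem in which $s_i$ is the cost of building an indivisible plant.

For $T=S=1$, $s=0$ and quadratic costs, Gao, Fang, Lu and Xing [10] gave an $\mathcal O(n\log n)$ algorithm with the tight absolute error bound $\max_ic_i$. This bound involves only the costs that cause the nonconvexity, however large or dissimilar the variable costs are. They proposed other cost functions, multiple periods and uncertain demands as extensions. Problem (1.1) combines the three, and we ask how much of their guarantee survives.

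Known estimates for such problems come from (i) the Shapley–Folkman lemma and (ii) the rounding of basic solutions.

The first approach is due to Aubin and Ekeland [1]. Bertsekas et al. [4, 5] showed that the relative duality gap of UC vanishes as the number of generators grows. Constructive versions appear in [8, 15]. Refinements use a finer measure of nonconvexity [6] or perturb the constraints [13]. Problem (1.1) has $TS$ coupling constraints, and each generator has nonconvexity at most $cT+s$. The resulting bound is

$$(TS+1)(cT+s).\tag{1.2}$$

The second approach was recently used by Regev et al. [14] for a one-period model with several demand levels as side constraints. Their bound is linear in the number of levels and involves the variable cost of a generator.

Both approaches pay for one generator per coupling constraint. We show that for time-invariant generators, the factor $TS+1$ in (1.2) can be replaced by a polylogarithmic one while every demand is met exactly. Let $f^*$ be the optimal value of (1.1), and let $v_D$ be the value of its Lagrangian dual with respect to the demand constraints. We prove

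$$f^*-v_D=\mathcal O\big(cT\log^3(2TS)+s\log^2(2TS)\big).$$

For quadratic or piecewise linear costs, a solution within this bound is found in polynomial time. When $T=1$ or $c=0$, we determine the worst-case gap up to a constant factor. For deterministic problems with $s\ge cT$, we determine it up to a factor $\log T$. We know of no earlier polylogarithmic bound for (1.1) in terms of the fixed costs alone.

The proof rests on two facts. First, a generator that is never fully committed during a stretch of time earns little there at the dual prices. Second, the cost of redispatch is controlled by certain differences of the conjugate functions, and by convexity these differences have a bounded sum for each generator. They can therefore be balanced by linear algebra. We borrow the rule of Beck and Fiala [3] for dropping light constraints, and the checkpoints used by Bohus [7] for permutations; see [2] for both. The differences themselves are weighted Faber–Schauder coefficients.

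Section 2 studies the dual problem and establishes the two facts. Section 3 presents the algorithm, its complexity and its error bounds. Section 4 constructs instances with large duality gaps, and Section 5 concludes.

## 2 Conjugate Functions and the Dual Problem

Until Theorem 2, each $q_i$ is assumed to be piecewise linear. We assume $c+s>0$, since otherwise it is optimal to switch everything on and there is no gap. After appending periods of zero demand, which at most doubles $T$, we may assume that $T$ is a power of two. Let

$$L=\lceil\log_2(TS)\rceil+1.$$

The conjugate function of $q_i$ is

$$\pi_i(\lambda)=\max_{0\le\xi\le u_i}(\lambda\xi-q_i(\xi)).$$

It is convex, nondecreasing and nonnegative, and it vanishes for $\lambda\le q_i'(0)$. For a set $U$ of generators and $z\in[0,1]^U$, define the dispatch cost

$$C(z,d)=\min\Big\{\sum_{i\in U}z_iq_i(\xi_i):\sum_{i\in U}z_i\xi_i=d,\ 0\le\xi_i\le u_i\Big\}=\sup_\lambda\Big(\lambda d-\sum_{i\in U}z_i\pi_i(\lambda)\Big).\tag{2.1}$$

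The second equality is linear programming duality, and the value is $+\infty$ if $d$ cannot be met. The perspective relaxation [9] of (1.1) is

$$\min_{y\in[0,1]^{n\times T}}\ F(y)+\frac1S\sum_pC(y_{t(p)},d_p),\tag{2.2}$$

where $F(y)=\sum_iF_i(y_i)$ and $y_t=(y_{1t},\dots,y_{nt})$. It can be written as a linear program in $(x,y)$ and auxiliary variables.

With multipliers $\lambda_p/S$ for the demand constraints, generator $i$ minimizes

$$\Phi_i(y_i)=F_i(y_i)-\frac1S\sum_p\pi_i(\lambda_p)y_{i,t(p)}.$$

For $y_i\in[0,1]^T$ we have

$$\Phi_i(y_i)=\int_0^1\Phi_i(\mathbf 1_{\{t:\,y_{it}\ge\theta\}})\,d\theta.\tag{2.3}$$

Thus $\Phi_i$ has the same minimum over $[0,1]^T$ as over $\{0,1\}^T$, and the value of (2.2) is $v_D$. Fix optimal prices $\lambda$. A point $y^*$ is optimal to (2.2) if and only if

- **(O1)** each $y_i^*$ minimizes $\Phi_i$; and
- **(O2)** there are $\xi_{ip}\in\partial\pi_i(\lambda_p)$ with $\sum_iy^*_{i,t(p)}\xi_{ip}=d_p$ for all $p$.

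A *plateau* of $y$ is a generator $i$ together with a maximal interval of periods on which $y_i$ equals a constant in $(0,1)$. To *level* $y_i$ on an interval $G$ is to replace its entries in $G$ by their maximum. We modify $y$ by the operations in the next two lemmas.

**Lemma 1.** *Levelling $y_i$ on $G$ increases $F_i$ by at most $c|G|$ and does not increase the number of plateaus.*

**Proof:** Let $m$ be the maximum on $G$, and let $\alpha$ and $\beta$ be the entries just before and after $G$, with $\beta=0$ at the end of the horizon. The total upward movement from $\alpha$ to $\beta$ becomes $(m-\alpha)^++(\beta-m)^+$. It was at least this large before, because $y_i$ passed through $m$. So only the set-up cost can increase.

Every new plateau contains a period whose entry is unchanged. Map it to the old plateau containing that period. The unchanged periods of an old plateau form an interval, so this map is injective. □

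**Lemma 2.** *Given $y\in[0,1]^{n\times T}$ and $e$ homogeneous linear equations, we can find in polynomial time a solution $\delta$ of the equations with the following properties. It is constant on each plateau of $y$ and zero elsewhere. Moreover, $y+\delta\in[0,1]^{n\times T}$, $F(y+\delta)=F(y)$, and $y+\delta$ has at most $e+1$ plateaus.*

**Proof:** Take the values of the plateaus as variables in $[0,1]$. Require any two adjacent plateaus of a generator to keep their order, with equality allowed. On this polytope $F$ is affine. Add the $e$ equations and $F(y+\delta)=F(y)$, and take a vertex of the resulting nonempty polytope. The value of each plateau of this vertex can be moved slightly in either direction without violating an inequality. With more than $e+1$ plateaus, some nonzero move would also preserve all the equations, which is impossible at a vertex. □

Apply Lemma 2 to an optimal solution, with the equations

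$$\sum_i\xi_{ip}\delta_{i,t(p)}=0\ \text{ for all }p,\qquad\sum_{i,p}\pi_i(\lambda_p)\delta_{i,t(p)}=0.$$

This preserves (O2) and $\sum_i\Phi_i$, hence also (O1). We therefore obtain an optimal $y^*$ with at most $TS+2$ plateaus.

A *block* is an interval of periods obtained from $\{1,\dots,T\}$ by repeated halving. The whole horizon is the *root*, and every other block has a *parent* of twice its length. We write $p\in J$ when $t(p)\in J$. Define

$$Z_i=\{t:y^*_{it}=1\},\qquad U_J=\{i:J\text{ is a maximal block disjoint from }Z_i\}.$$

If $t\notin Z_i$, there is exactly one block $J\ni t$ with $i\in U_J$. Let $w_J=cT+s$ for the root and $w_J=2c|J|$ for the other blocks. Then

$$\sum_Jw_J\le2cTL+s.\tag{2.4}$$

Rank the load points of $J$ by nonincreasing price, starting from rank 1. Those with rank in $[2^a,2^{a+1})$ form *class* $a$ of $J$, and $\Lambda_{J,a}$ denotes the price at rank $2^a$. A block has at most $L$ classes. Class $a$ has at most $2^a$ load points, all with prices at most $\Lambda_{J,a}$.

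**Lemma 3.** *If $i\in U_J$, then $\sum_a2^a\pi_i(\Lambda_{J,a})\le2Sw_J$.*

**Proof:** The set $Z_i$ is the level set of $y_i^*$ for all $\theta$ close to 1. By (2.3) and (O1), $\mathbf 1_{Z_i}$ minimizes $\Phi_i$.

If $J$ is not the root, its parent meets $Z_i$. By Lemma 1, switching the generator on throughout the parent increases $F_i$ by at most $w_J$. If $J$ is the root, switching it on throughout $J$ also costs at most $w_J$. Since $\Phi_i$ cannot decrease and $\pi_i\ge0$, in both cases

$$\sum_{p\in J}\pi_i(\lambda_p)\le Sw_J.$$

At least $2^{a-1}$ load points have rank in $(2^{a-1},2^a]$, and their prices are at least $\Lambda_{J,a}$. These ranges are disjoint and $\pi_i$ is nondecreasing, so the claim follows. □

Next we introduce the quantities to be balanced. For a price $\Lambda$ and $k\in\mathbb Z$, let $\mu_k=\Lambda-2^k$ and $W_k=[\mu_{k+1},\mu_k]$. The window $W_k$ has length $2^k$, and the windows cover $(-\infty,\Lambda)$. Let $\mathcal T(\Lambda)$ consist of the linear functionals

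$$\eta_k(g)=g(\mu_k)-g(\mu_{k+1}),\qquad\kappa_V(g)=\Big(\frac32\Big)^r\Big[\frac{g(\alpha)+g(\beta)}2-g\Big(\frac{\alpha+\beta}2\Big)\Big].$$

Here $k\in\mathbb Z$, $r\ge0$, and $V=[\alpha,\beta]$ ranges over the $2^r$ equal subintervals of $W_k$. We call $r$ the depth of $V$.

**Lemma 4.** *(i) If $g$ is convex, nondecreasing and nonnegative, then $\varphi(g)\ge0$ for all $\varphi\in\mathcal T(\Lambda)$, and $\sum_\varphi\varphi(g)\le3g(\Lambda)$.*

*(ii) If $D$ is continuous and $|\varphi(D)|\le E$ for all $\varphi\in\mathcal T(\Lambda)$, then $|D(\lambda)-D(\mu_k)|\le4E$ for all $k$ and all $\lambda\in W_k$.*

**Proof:** (i) Nonnegativity is clear, and $\sum_k\eta_k(g)\le g(\Lambda)$. The bracket in $\kappa_V(g)$ is at most $(\beta-\alpha)(g'_-(\beta)-g'_+(\alpha))/4$. Hence the brackets of depth $r$ in $W_k$ sum to at most

$$2^{k-r-2}g'_-(\mu_k)\le2^{-r-1}\eta_{k-1}(g).\tag{2.5}$$

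Multiplying by $(3/2)^r$ and summing over $r$ gives $2\eta_{k-1}(g)$. Summing over $k$ proves (i).

(ii) Let $D_r$ be the linear interpolant of $D$ on the $2^r$ equal subintervals of $W_k$. On $W_k$ we have $|D_0-D(\mu_k)|\le E$ and $|D_{r+1}-D_r|\le(2/3)^rE$. Since $D_r\to D$, the claim follows. □

Lemma 4 bounds a function within each window, but the bounds could add up over many windows. The next lemma shows that the dispatch cost does not suffer from this accumulation, apart from one linear term.

**Lemma 5.** *Let $z\in[0,1]^U$, $\lambda^*\le\Lambda$ and $A>0$, and let $d=\sum_iz_i\xi_i$ with $\xi_i\in\partial\pi_i(\lambda^*)$. These data determine a price $\mu$ with the following property. Suppose that $z'\in[0,1]^U$ satisfies $z'\ge z+\Delta$, and that $D=\sum_i\Delta_i\pi_i$ satisfies*

$$D'_+(\Lambda)=0,\qquad|D(\lambda)-D(\mu_k)|\le A\quad\text{for all }k\text{ and }\lambda\in W_k.$$

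*Then $C(z',d)\le C(z,d)-D(\mu)+2A$. In particular, $z'$ can meet the demand $d$.*

**Proof:** If $d=0$, both costs are zero, and we take any $\mu$ at which all $\pi_i$ vanish. Let $d>0$ and put

$$\psi(\lambda)=\lambda d-\sum_iz_i'\pi_i(\lambda)-C(z,d).$$

This function is concave, and its right derivative at $\Lambda$ is at most $d-\sum_iz_i\pi'_{i,+}(\Lambda)\le0$. By (2.1), it suffices to bound $\psi$ on $(-\infty,\Lambda]$.

The function $g_0(\lambda)=C(z,d)-\lambda d+\sum_iz_i\pi_i(\lambda)$ is convex and attains its minimum 0 at $\lambda^*$. Let $g(\lambda)=g_0(\min\{\lambda,\lambda^*\})$. Then $g$ is convex and nonincreasing, $g(\Lambda)=0$, and $g(\lambda)\to\infty$ as $\lambda\to-\infty$. Moreover,

$$\psi=-g-D-h,\qquad h=(g_0-g)+\sum_i(z_i'-z_i-\Delta_i)\pi_i,$$

where $h$ is nonnegative and nondecreasing. Let $k$ be the largest integer with $g(\mu_{k+1})\le A$, and set $\mu=\mu_k$. This choice does not depend on $z'$ or $\Delta$.

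We have $\psi(\mu_k)\le-D(\mu)$ and $\psi(\mu_k)-\psi(\mu_{k+1})\le2A$. Since $\Lambda-\mu_k=\mu_k-\mu_{k+1}$, concavity gives $\psi\le-D(\mu)+2A$ on $[\mu_k,\Lambda]$.

Now let $\lambda\in W_{k+l}$ with $l\ge0$. Then

$$\psi(\lambda)\le-D(\mu)+(l+1)A-g(\lambda).$$

This is enough for $l\le1$. For $l\ge2$, convexity and $g(\Lambda)=0$ give $g(\lambda)\ge2^{l-2}g(\mu_{k+2})>2^{l-2}A$. Since $l+1-2^{l-2}\le2$, the proof is complete. □

## 3 Approximation Algorithm

We first treat the case $c>0$. Set $R=16L$ and $K=48L$.

A *test* of a block $J$ is a pair $\tau=(a,\varphi)$, where $a$ is a class of $J$ and $\varphi\in\mathcal T(\Lambda_{J,a})$. The weight of $i\in U_J$ in this test is

$$\omega_{i\tau}=\frac{2^a\varphi(\pi_i)}{6Sw_J}\ge0.$$

Lemmas 3 and 4(i) give

$$\sum_{\tau\text{ a test of }J}\omega_{i\tau}\le1\qquad\text{for all }i\in U_J.\tag{3.1}$$

For a load point $p$ in class $a$ of $J$, define

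$$d_{J,p}=\sum_{i\in U_J}y^*_{i,t(p)}\xi_{ip},\qquad A_{J,a}=24KSw_J/2^a.$$

Let $\mu_{J,p}$ be the price given by Lemma 5 for $z=(y^*_{i,t(p)})_{i\in U_J}$, $\lambda^*=\lambda_p$, $\Lambda=\Lambda_{J,a}$, $A=A_{J,a}$ and $d=d_{J,p}$. All these objects are defined from $y^*$ and stay fixed.

The algorithm maintains a point $y$. A pair $(i,J)$ with $i\in U_J$ is *open* if $y_i$ has a fractional entry in $J$. An open pair is *flat* if $y_i$ is constant on $J$, and *broken* otherwise. Each round has a *grid*, consisting of all blocks of one length, and imposes the following equations on the change $\delta$.

**(E1)** For each grid block $G$, each block $J\supseteq G$ and each class $a$ of $J$, with $t$ the first period of $G$,
$$\sum_{i\in U_J}\pi'_{i,+}(\Lambda_{J,a})\,\delta_{it}=0.$$

**(E2)** The single equation
$$\sum_J\sum_{p\in J}\sum_{i\in U_J}\pi_i(\mu_{J,p})\,\delta_{i,t(p)}=0.$$

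**(E3)** For each block $J$ and each test $\tau$ of $J$ such that $\sum_{i:(i,J)\text{ open}}\omega_{i\tau}>R$, with $t$ the first period of $J$,
$$\sum_{i:(i,J)\text{ flat}}\omega_{i\tau}\delta_{it}=0.$$

**(E4)** For each block $J$, each test $\tau$ of $J$ and each checkpoint $t$ of $\tau$,
$$\sum_{i:(i,J)\text{ broken}}\omega_{i\tau}\delta_{it}=0.$$

The checkpoints of $\tau$ are defined as follows. For each broken pair $(i,J)$ and each plateau $P$ of $y_i$ that meets $J$, put mass $\omega_{i\tau}$ on the first period of $P\cap J$. Put the same mass on the period following $P$, if that period lies in $J$. Then scan $J$ from left to right. A period is a checkpoint if the mass accumulated since the previous checkpoint, or since the start of $J$, exceeds 32 once that period is included.

**Approximation Algorithm (AA):**

**Step 1:** Solve (2.2) to obtain optimal prices $\lambda$ and an optimal $y^*$ with at most $TS+2$ plateaus.

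**Step 2:** Compute the sets $U_J$, the classes and the prices $\mu_{J,p}$. Let $y=y^*$ and $j=1$.

**Step 3:** Let the grid consist of the blocks of length $\ell_j=\max\{1,2^{j-L}T\}$. For each grid block $G$, level on $G$ every $y_i$ that has a fractional entry in $G$.

**Step 4:** Form (E1)–(E4) for the current $y$, obtain $\delta$ from Lemma 2, and replace $y$ by $y+\delta$. If $j<L$, increase $j$ by one and go to Step 3.

**Step 5:** Round every fractional entry of $y$ up to 1. Output the resulting commitment $\tilde y$ with an optimal dispatch at each load point.

When $T=1$ or $c=0$, we use the following simpler version.

**Static version of AA:** In Step 1, level every $y_i^*$ on the whole horizon. This increases neither $F$ nor the dispatch cost, so $y^*$ remains optimal. Now $U_J$ is empty unless $J$ is the root, and no pair is broken. Use only the root, which is also the only grid block, and set $R=K=2$. Skip Step 3, and repeat the update in Step 4 while $y$ has more than $2L+4$ plateaus.

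**Lemma 6.** *After round $j$ of AA, the number $N_j$ of plateaus is at most $6\cdot2^{L-j}L^2$. The static version stops after at most $n$ rounds.*

**Proof:** The bound holds for $N_0\le TS+2$. By Lemma 1, there are $N\le N_{j-1}$ plateaus at the start of Step 4. There are at most $2^{L-j}$ grid blocks, so (E1) has at most $2^{L-j}L^2$ equations.

Entries equal to 1 never change. Hence each plateau of $y_i$ lies in a maximal interval disjoint from $Z_i$. Such an interval has at most two maximal blocks of each length, so there are at most $2LN$ open pairs. By (3.1), (E3) has at most $2LN/R=N/8$ equations.

If $(i,J)$ is broken, every plateau of $y_i$ that meets $J$ has an end in $J$. Thus each plateau contributes mass for at most two blocks. By (3.1), the total mass over all tests is at most $4N$, so (E4) has at most $N/8$ equations. Lemma 2 and induction now give

$$N_j\le N_{j-1}/4+2^{L-j}L^2+2\le6\cdot2^{L-j}L^2.$$

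In the static version there are $N\le n$ open pairs. A round leaves at most $N/2+L+2$ plateaus, which is less than $N$ when $N>2L+4$. □

Let $\Delta$ be the sum of the changes $\delta$ over all rounds. Steps 3 and 5 only increase entries, so

$$\tilde y\ge y^*+\Delta.\tag{3.2}$$

**Lemma 7.** *For every block $J$ and period $t\in J$, the function $D_{J,t}=\sum_{i\in U_J}\Delta_{it}\pi_i$ has right derivative zero at each $\Lambda_{J,a}$. Moreover, for every test $\tau$ of $J$,*

$$\Big|\sum_{i\in U_J}\omega_{i\tau}\Delta_{it}\Big|\le K.$$

**Proof:** Consider one round, and let $G$ be the grid block containing $t$. After Step 3, each $y_i$ is binary on $G$ or constant on $G$, so $\delta_i$ is constant on $G$. If $G\subseteq J$, equation (E1) therefore holds at $t$. Otherwise $G$ contains the parent of $J$, and so meets $Z_i$ for every $i\in U_J$. These $y_i$ are then binary on $G$, and $\delta_{it}=0$. Summing over the rounds proves the first claim.

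For the second claim, fix $i\in U_J$. Levelling on a block strictly containing $J$ sets $y_i$ to 1 on $J$. Step 3 on a block contained in $J$ changes nothing unless $(i,J)$ is broken. Consequently, a pair that is not open never becomes open. Also, a flat pair stays flat as long as it is open, and during that time its value on $J$ changes only in Step 4.

Split the sum according to whether $(i,J)$ is flat or broken in each round. The flat pairs contribute zero while (E3) is imposed for $\tau$. In the first round in which it is not imposed, the open pairs have total weight at most $R$. For each of them, the changes made from then on while it is flat telescope to a number in $[-1,1]$. The flat pairs therefore contribute at most $R$ in absolute value over all rounds.

In a given round, let $E_t=\sum_{i:(i,J)\text{ broken}}\omega_{i\tau}\delta_{it}$ for $t\in J$, and let $E_t=0$ just before $J$. Since $|\delta_{it}|\le1$ and $\delta$ is constant on plateaus, $|E_t-E_{t-1}|$ is at most the mass at $t$. As $E_t=0$ at checkpoints, $|E_t|\le32$ throughout $J$.

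The total is at most $R+32L=K$. In the static version there are no broken pairs, and the total is at most $R=K$. □

**Theorem 1.** *For rational data and piecewise linear costs, both versions of AA run in polynomial time.*

**Proof:** The only issue is that there are infinitely many tests. A test gives an equation in (E3) or (E4) only if $\omega_{i\tau}\ge1/(2nT)$ for some $i$. By (2.5) and Lemma 3, a test of depth $r$ has weight at most $(3/4)^r$. Thus only depths $r=\mathcal O(\log(2nT))$ occur.

The functionals belonging to $W_k$ vanish on all $\pi_i$ when $\mu_k\le\min_iq_i'(0)$. Since $\pi_i$ is $u_i$-Lipschitz, their values on $\pi_i$ are also at most $u_i2^k$. Hence only polynomially many $k$ occur, and the relevant tests can be listed. The integer $k$ in Lemma 5 lies in a polynomial range for the same reasons.

The coefficients of (E1)–(E4) have polynomial size and are fixed by Step 1. Each application of Lemma 2 therefore adds only a polynomial amount to the size of the common denominator of $y$. □

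Let $\tilde f$ be the cost of the output, and let $A_E=\tilde f-f^*$ be its absolute error. Since $v_D\le f^*\le\tilde f$, a bound on $\tilde f-v_D$ applies to both $A_E$ and the duality gap.

**Theorem 2.** *For problem (1.1) with rational data and convex quadratic or piecewise linear variable costs, a feasible solution satisfying*

$$\tilde f-v_D=\mathcal O\big(cT\log^3(2TS)+s\log^2(2TS)\big)\tag{3.3}$$

*can be found in deterministic polynomial time. If $T=1$ or $c=0$, the bound improves to*

$$\tilde f-v_D=\mathcal O\big((c+s)\log(2TS)\big).\tag{3.4}$$

*The implied constants are absolute. The same bounds hold for $f^*-v_D$ with arbitrary continuous convex variable costs.*

**Proof:** Suppose first that the costs are piecewise linear. Fix a load point $p$ and let $t=t(p)$. The generators are partitioned into the set $\{i:t\in Z_i\}$ and the sets $U_J$ with $J\ni t$. By (O2), $C(y_t^*,d_p)$ is the sum of the dispatch costs of these parts, where $U_J$ serves the demand $d_{J,p}$. We let each part serve the same demand under $\tilde y$. The first part is unchanged.

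Let $p$ lie in class $a$ of $J$. By Lemma 7, $|\varphi(D_{J,t})|\le A_{J,a}/4$ for every $\varphi\in\mathcal T(\Lambda_{J,a})$. Together with Lemma 4(ii), the first claim of Lemma 7 and (3.2), this gives the hypotheses of Lemma 5. So $U_J$ can serve $d_{J,p}$ under $\tilde y$, at an extra cost of at most

$$-D_{J,t}(\mu_{J,p})+2A_{J,a}.$$

In particular, the output is feasible. When we sum over $J$ and $p$, the first terms cancel by (E2). The expected dispatch cost therefore increases by at most

$$\frac1S\sum_J\sum_a2^a\cdot2A_{J,a}\le48KL\sum_Jw_J.\tag{3.5}$$

We turn to the fixed costs. Step 4 leaves $F$ unchanged, and Step 3 does nothing when $\ell_j=1$. Otherwise, Step 3 changes $y_i$ on $G$ only if $G$ contains an end of a plateau of $y_i$. By Lemmas 1 and 6, it costs at most

$$2N_{j-1}c\ell_j\le24cTL^2$$

per round. Step 5 costs at most $cT+s$ for each of at most $6L^2$ plateaus. Using (2.4), we obtain

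$$\tilde f-v_D\le2304L^2(2cTL+s)+24cTL^3+6L^2(cT+s),$$

which proves (3.3) for $c>0$.

In the static version only the root contributes to (3.5), with $w_J=c+s$. Thus $\tilde f-v_D\le(98L+4)(c+s)$. This proves (3.4), and also (3.3) for $c=0$.

For other costs, replace each $q_i$ by a piecewise linear interpolant with error at most $(cT+s)/(nT)$. This changes $v_D$ and the cost of every solution by at most $cT+s$, so the bounds persist. For a quadratic, a uniform grid whose number of points has polynomial bit length suffices. It need not be listed, since $\pi_i$, its derivatives and a violated constraint of (2.2) can each be found by binary search. Optimal primal and dual solutions are then obtained by the ellipsoid method [12, Chapter 6], and the proof of Theorem 1 applies. □

**Remark 1.** Suppose that $q_i\ge0$ and $c_i\ge c_{\min}>0$ for all $i$, and that every period needs at least $m\ge1$ committed generators. Then $f^*\ge mc_{\min}T$. The relative error $R_E=A_E/f^*$ satisfies

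$$R_E=\mathcal O\Big(\frac{c+s/T}{c_{\min}}\cdot\frac{\log^3(2TS)}{m}\Big).$$

If the cost ratio is bounded, $R_E$ tends to zero once $m$ outgrows $\log^3(2TS)$. The same argument with (1.2) requires $m$ to outgrow $TS$.

**Remark 2.** For a fixed fleet with $c>0$, the error per period can be made independent of the horizon. Let $H=\lceil n(1+s/c)\rceil\le T$. Cut the horizon into at most $2T/H$ pieces of length at most $H$. Apply Theorem 2 to each piece, with all generators initially on in every piece after the first. The relaxed values sum to at most $v_D$, and joining the solutions costs at most $2nsT/H\le2cT$. The error per period is therefore $\mathcal O(c\log^3(2HS))$.

**Remark 3.** Suppose that the generators are located at $b$ buses, and that the demand constraints are replaced by linear constraints on the bus outputs and on further continuous variables. This covers DC transmission networks and linear storage models. Solve the relaxation, take its bus outputs as demands, and apply Theorem 2 at each bus. All constraints remain satisfied, and the error bounds are multiplied by $b$.

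## 4 Worst-case Instances

We now show that logarithmic factors cannot be avoided in any guarantee measured against $v_D$. All instances in this section have linear variable costs and $y_{i0}=0$.

**Theorem 3.** *(i) For all $T$, $S$ and $s$, there is an instance of (1.1) with zero set-up costs and*

$$f^*-v_D\ge\frac s7\lfloor\log_2(TS)\rfloor.$$

*For $T=1$, there is an instance with $f^*-v_D\ge\frac{c+s}7\lfloor\log_2S\rfloor$.*

*(ii) Let $c>0$ and $B=\min\{T,s/c\}$. If $B$ exceeds an absolute constant, there is an instance with $S=1$ and*

$$f^*-v_D=\Omega(cT\log^2B).$$

**Proof:** Both parts use one construction. Assign to each load point a *level* in $\{0,1,\dots,M\}$. Choose $v_1,\dots,v_M\ge0$, and let $V=\max_jv_j$ and $Q\ge2$. Generator $j$ has capacity $u_j=Q^j$ and marginal cost $V-v_j/u_j$. A backup generator has marginal cost $V$, ample capacity and no fixed costs. The demand is zero at level 0, and it is $u_j/2+\sum_{k<j}u_k$ at level $j\ge1$.

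Compared with the backup, an output $x$ of generator $j$ saves $v_jx/u_j$. For $y\in[0,1]^T$, define

$$G_j(y)=\frac{v_j}S\Big(\sum_{p\text{ of level }j}\min\{y_{t(p)},\tfrac12\}+\sum_{p\text{ of level}>j}y_{t(p)}\Big)-F_j(y).$$

In the relaxation, let generator $j$ produce $u_j\min\{y_{jt},\frac12\}$ at level $j$, $u_jy_{jt}$ at higher levels and nothing at lower levels. These outputs never exceed the demand in total, so all the net savings $G_j(y_j)$ can be achieved at once.

Conversely, the demand is at most $(\frac12+\frac2Q)u_j$ at level $j$ and at most $2u_j/Q$ at lower levels. So in any feasible solution of (1.1), the net saving of generator $j$ is at most $G_j(y_j)+2Tv_j/Q$. Therefore

$$f^*-v_D\ge\sum_j\gamma_j-\frac{2T}Q\sum_jv_j,\qquad\gamma_j=\max_{[0,1]^T}G_j-\max_{\{0,1\}^T}G_j.\tag{4.1}$$

The numbers $\gamma_j$ do not depend on $Q$, so the last term can be made arbitrarily small.

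(i) Let $m=\lfloor\log_2(TS)\rfloor$. Put one load point at the highest level, whose generator has $v_j=0$ and no fixed costs. Put $1,2,\dots,2^{m-1}$ load points at the next $m$ levels, in descending order of level, and the remaining points at level 0.

Give these $m$ generators the fixed costs $(c_j,s_j)=(0,s)$ for the first claim, and $(c,s)$ for the second. Let $\rho=c_j+s_j$. In both cases, every nonzero binary schedule has fixed cost at least $\rho$, and $y\equiv\frac12$ has fixed cost $\rho/2$.

If level $j$ has $N$ load points, then exactly $N$ load points lie above it. Choose $v_j=2S\rho/(3N)$. Every binary schedule then has $G_j\le0$, while $y\equiv\frac12$ gives $2\rho/3-\rho/2=\rho/6$. Thus $\sum_j\gamma_j\ge m\rho/6$, and (i) follows from (4.1).

(ii) We build sequences of periods recursively. Let $H_0$ be a single period of level 0. Let $H_k$ consist of a copy of $H_{k-1}$, a *peak* of $2^k$ periods, and a second copy of $H_{k-1}$. The two copies are the *flanks*, and $|H_k|=(k+1)2^k$.

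The peak has one period of level $(k,0)$, followed by $2^{r-1}$ periods of level $(k,r)$ for $r=1,\dots,k$. Levels with larger $k$ are higher. For equal $k$, levels with smaller $r$ are higher. Take the largest $m$ with $|H_m|\le B$, so that $m=\Theta(\log B)$. The horizon consists of $\lfloor T/|H_m|\rfloor$ copies of $H_m$, followed by periods of level 0.

The generators $(k,0)$ have $v_j=0$ and no fixed costs. For $j=(k,r)$ with $r\ge1$, let $N=2^{r-1}$ and

$$c_j=c,\qquad s_j=c|H_{k-1}|=ck2^{k-1}\le s,\qquad v_j=\frac{2s_j}{3N}.$$

We claim that setting a binary schedule of generator $j$ to zero on a copy of $H_k$ does not decrease $G_j$. There are two possible losses.

- If the generator was on during the peak, we lose a saving of at most $3v_jN/2=s_j$. In this case it either started in the left flank or the peak, or ran throughout the left flank. Either way, fixed costs of at least $s_j$ are removed.
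- If it was on in the last period of the copy, we may create a start-up just after the copy. In this case it either started in the right flank or ran throughout that flank. Further fixed costs of at least $s_j$ are removed.

Hence some optimal binary schedule vanishes on all copies of $H_k$. In each copy, now set $y_t=\frac12$ on the first $2N$ periods of the peak. This changes $G_j$ by

$$v_jN-s_j/2-cN=s_j/6-cN.$$

A copy of $H_m$ contains $2^{m-k}$ disjoint copies of $H_k$. Its contribution to $\sum_j\gamma_j$ is therefore at least

$$\sum_{k=1}^m2^{m-k}\Big(\frac{ck^22^{k-1}}6-c2^k\Big)\ge c2^m\Big(\frac{m^3}{36}-m\Big).$$

There are at least $T/(2(m+1)2^m)$ copies of $H_m$. For large $m$ this gives $\sum_j\gamma_j=\Omega(cTm^2)$, and (ii) follows from (4.1). □

By Theorems 2 and 3, the worst-case duality gap is $\Theta((c+s)\log(2TS))$ when $T=1$ or $c=0$, provided $TS\ge2$. When $S=1$, $s\ge cT$ and $T$ is large, the larger of the two lower bounds is $\Omega(cT\log^2T+s\log T)$. This is within a factor $\mathcal O(\log T)$ of (3.3).

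**Remark 4.** Theorem 2 fails if capacities may vary with time. Let generator $t$ have capacity 1 in period $t$ and capacity 0 otherwise, with start-up cost $s$ and no other costs. If every demand is $\frac12$, then $f^*=Ts$ and $v_D=Ts/2$.

## 5 Conclusions

We have shown that an error bound depending only on fixed costs, as in [10], extends to many periods, random demands and general convex costs, provided the generators are time-invariant. The error is a polylogarithmic multiple of $cT+s$, the fixed cost of running one generator over the whole horizon. For quadratic or piecewise linear costs it is achieved in polynomial time. For single-period problems with random demand and for capacity expansion, the factor is a single logarithm, and this is the exact order of the worst-case duality gap.

The constants have not been optimized, and we report no computational experiments. For deterministic multi-period problems with $s\ge cT$, one logarithmic factor still separates the upper and lower bounds. The lower bounds concern the duality gap, so they do not exclude algorithms with a smaller absolute error. Ramping limits and minimum up and down times are outside the analysis, which uses separate dispatch at each load point and the freedom to lengthen a run.

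## Reference

[1] J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, *Mathematics of Operations Research*, **1** (1976), 225–245.

[2] N. Bansal and A. Nikolov, Discrepancy Theory: An Algorithmic and Geometric Perspective, arXiv:2608.00140, 2026.

[3] J. Beck and T. Fiala, "Integer-making" theorems, *Discrete Applied Mathematics*, **3** (1981), 1–8.

[4] D. P. Bertsekas, G. S. Lauer, N. R. Sandell and T. A. Posbergh, Optimal short-term scheduling of large-scale power systems, *IEEE Transactions on Automatic Control*, **28** (1983), 1–11.

[5] D. P. Bertsekas and N. R. Sandell, Estimates of the duality gap for large-scale separable nonconvex optimization problems, *Proceedings of the 21st IEEE Conference on Decision and Control*, 1982.

[6] Y. Bi and A. Tang, Duality gap estimation via a refined Shapley–Folkman lemma, *SIAM Journal on Optimization*, **30** (2020), 1094–1118.

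[7] G. Bohus, On the discrepancy of 3 permutations, *Random Structures and Algorithms*, **1** (1990), 215–220.

[8] B. Dubois-Taine and A. d'Aspremont, Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints, arXiv:2406.18282, 2024.

[9] A. Frangioni and C. Gentile, Perspective cuts for a class of convex 0–1 mixed integer programs, *Mathematical Programming*, **106** (2006), 225–236.

[10] R. Gao, S.-C. Fang, C. Lu and W. Xing, A polynomial-time algorithm with tight error bounds for single-period unit commitment problem, *Optimization Online*, 2019.

[11] P. R. Gribik, W. W. Hogan and S. L. Pope, Market-clearing electricity prices and energy uplift, working paper, Harvard University, 2007.

[12] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, *Springer*, Berlin, 1988.

[13] T. Kerdreux, I. Colin and A. d'Aspremont, Stable bounds on the duality gap of separable nonconvex optimization problems, *Mathematics of Operations Research*, **48** (2023).

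[14] S. Regev, E. J. R. Brody, C. Foltz, E. Tsybina and S. Peleš, Fast relax-and-round unit commitment with economic horizons, arXiv:2603.15934, 2026.

[15] M. Udell and S. Boyd, Bounding duality gap for separable problems with linear constraints, *Computational Optimization and Applications*, **64** (2016), 355–378.
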